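\documentclass{article}
\usepackage[a4paper, left=0.8in, right=0.8in, top=1in, bottom=1in]{geometry}
\usepackage{enumerate,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rs}{\mathbb{R}^d_*}
\newcommand{\Ss}{\mathcal{E}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Rad}{Rad}

\begin{document}

\title{Semilinear Forms for the State-Dependent Riccati Equation:\\ Global Criteria for Optimality and Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The State-Dependent Riccati Equation (SDRE) builds a feedback from a semilinear form $f(x)=A(x)x$ of the drift, and the outcome depends on which form is used. This work studies what that choice can achieve on the whole state space, for smooth control-affine systems with positive definite weights. We first give an exact formula for the smallest uniform relative error with which the SDRE can approximate a finite continuous value function. For fully actuated systems in dimension at least three, with analytic data and value function and simple real closed-loop eigenvalues at the origin, we give a necessary and sufficient condition for the SDRE to reproduce the value function, and hence to have zero residual. We then characterize the existence of a globally stabilizing form, without the star-convexity assumption of earlier work. If there are at least two inputs, everywhere independent, and state-dependent weights may be chosen, the only obstruction for a smoothly stabilizable system with stabilizable linearization is topological. Polynomial examples show that the existence of a zero-residual form can depend on the parity of the dimension, and that a globally stabilizable system may have no continuous pointwise stabilizable form.
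\end{abstract}

\section{Introduction}

Optimal feedback laws for nonlinear systems are determined by the Hamilton-Jacobi-Bellman (HJB) equation, which can rarely be solved in high dimension. The State-Dependent Riccati Equation is a widely used substitute \cite{cloutier,cimen}. One writes the drift as $A(x)x$, freezes the state, and applies the Linear Quadratic Regulator (LQR). The closed loop is locally exponentially stable \cite{banks}. In dimension greater than one there are infinitely many choices of $A(x)$, so one may ask whether some choice makes the method globally optimal, or at least globally stabilizing.

The general answers known to us are sufficient conditions. Huang and Lu \cite{huang} recover the optimal feedback when the gradient of the value function is $2P(x)x$ with $P(x)$ positive definite. Shamma and Cloutier \cite{shamma} obtain a stabilizing form when some stabilized closed loop has a Lyapunov function with star-convex level sets. Liang and Lin \cite{liang} decide when a suitable matrix exists at one given state, and a class of second-order systems is treated in \cite{lin}.

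A more recent approach selects the form by minimizing the HJB residual of the function $x^\top P(x)x$ \cite{jones,dolgov}. Saluzzi \cite{saluzzi} bounds the error in terms of this residual and asks whether some form makes it vanish. He answers this at a fixed state, under a sign-change assumption, with the intermediate value theorem. The residual involves derivatives of $A$, however, so choices made state by state need not assemble into a form with zero residual. We show that the global question has a different answer, and that both optimality and stabilization are governed by the states at which the closed-loop velocity is parallel to the state.

\subsection{Contributions and Outline}
For smooth data and positive definite weights, we obtain:
\begin{itemize}
\item a necessary and sufficient condition for the existence of a continuous, pointwise stabilizable form (Proposition \ref{prop:well});
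\item the exact optimal relative error of the SDRE approximation of a finite continuous value function, for any input matrix (Theorem \ref{thm:error}), and an existence criterion for zero-residual forms of fully actuated systems with $d\ge3$ and simple real LQR eigenvalues, which is necessary and sufficient in the analytic case (Theorem \ref{thm:full});
\item for an input matrix of full column rank, a criterion for recovering the optimal feedback of a smooth value function, necessary as well when the steady states are regular (Theorem \ref{thm:feedback});
\item for an input matrix of full column rank, necessary and sufficient conditions for global stabilization by a smooth form, with prescribed weights (Theorem \ref{thm:fixed}) and, given at least two inputs, with freely chosen weights (Theorem \ref{thm:free}).
\end{itemize}
These are existence and non-existence theorems. The constructions start from a value function or a Lyapunov function and are not numerical methods.

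Section 2 reduces the choice of the form to one scalar equation. Section 3 treats optimality, Section 4 treats stabilization, and Section 5 lists the cases that remain open.

\section{The Control Problem and Its Semilinear Forms}

Consider the system and the cost
\[
\dot y=f(y)+B(y)u,\quad y(0)=x\in\R^d,\qquad J=\int_0^\infty \ell(y,u)\,dt,
\]
where $u\in\R^m$, $\ell(x,u)=q(x)+u^\top R(x)u$ and $q(x)=x^\top Q(x)x$. Throughout, $f,B,Q,R$ are smooth (that is, $C^\infty$), $Q$ and $R$ are symmetric positive definite, $f(0)=0$, and $(A_0,B_0)=(Df(0),B(0))$ is stabilizable. Constant weights are a special case. The value function $V$ is the infimum of $J$ over controls with a globally defined trajectory. With $S=BR^{-1}B^\top$, set
\begin{equation}\label{H}
H(x,p)=2p\cdot f(x)-p^\top S(x)p+q(x)=\min_u\{2p\cdot(f(x)+B(x)u)+\ell(x,u)\}.
\end{equation}
This function is concave in $p$, and the HJB equation reads $H(x,\frac12\nabla V)=0$. We write $\Rs=\R^d\setminus\{0\}$ and often omit the argument $x$.

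\subsection{Reduction of the SDRE to a Scalar Equation}

\begin{definition}
An \emph{admissible form} is a continuous map $A:\R^d\to\R^{d\times d}$ such that $A(x)x=f(x)$ and $(A(x),B(x))$ is stabilizable for every $x$.
\end{definition}

For an admissible form, the SDRE
\begin{equation}\label{sdre}
A^\top P+PA-PSP+Q=0
\end{equation}
has a unique positive definite solution $P(x)$, which depends smoothly on the coefficients \cite{lancaster}. Put
\[
u_S=-R^{-1}B^\top Px,\qquad V_S=x^\top Px,\qquad E=H(x,\tfrac12\nabla V_S).
\]
The function $E$, defined whenever $V_S\in C^1$, is the residual of \cite{saluzzi}.

Every admissible form has $A(0)=A_0$. Hence $P(0)=P_0$ is the LQR solution, with gain $K_0=-R(0)^{-1}B_0^\top P_0$ and Hurwitz closed-loop matrix $A_c=A_0+B_0K_0$. The smooth form $\bar A(x)=\int_0^1Df(tx)\,dt$ is stabilizable near the origin. There we denote its Riccati solution by $\bar P$ and put $\bar p=\bar Px$.

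The pointwise algebra in the next lemma is essentially that of \cite{huang,shamma}. We also need the regularity of the resulting form.

\begin{lemma}\label{lem:red}
A continuous map $p:\Rs\to\R^d$ equals $P(x)x$ for some admissible form if and only if
\begin{equation}\label{scalar}
H(x,p(x))=0,\qquad x\cdot p(x)>0,\qquad p(x)=P_0x+o(|x|)\ \text{ as }x\to0 .
\end{equation}
The form can be taken smooth if $p$ is smooth and equals $\hat P(x)x$ near the origin, with $\hat P$ smooth and symmetric.
\end{lemma}

\begin{proof}
For necessity, multiply \eqref{sdre} by $x^\top$ and $x$.

For sufficiency, take $\hat P=P_0$ in the continuous case. In the smooth case $\hat P(0)=P_0$, and we modify $\hat P$ away from the origin so that it is positive definite everywhere. The BFGS update
\[
P=\hat P-\frac{\hat Pxx^\top\hat P}{x^\top\hat Px}+\frac{pp^\top}{x\cdot p},\qquad P(0)=P_0,
\]
is positive definite and continuous, and $Px=p$. In the smooth case it equals $\hat P$ near the origin, so it is smooth.

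The symmetric matrix $N=PSP-Q-\bar A^\top P-P\bar A$ satisfies $N(0)=0$ and $x^\top Nx=-H(x,p)=0$. We seek a skew-symmetric $\Omega(x)$ with $\Omega x=Nx$. In the continuous case take $\Omega=(Nxx^\top-xx^\top N)/|x|^2$, which tends to zero at the origin. In the smooth case let $w(x)=N(x)x$ and take
\[
\Omega(x)=\int_0^1t\,(Dw-Dw^\top)(tx)\,dt .
\]
Differentiating $x\cdot w(tx)=0$ in $x$ gives $w(tx)=-tDw(tx)^\top x$, so $\Omega x=\int_0^1\frac{d}{dt}(tw(tx))\,dt=w(x)$.

Now $A=\bar A+\frac12P^{-1}(N-\Omega)$ satisfies $Ax=f$ and \eqref{sdre}. It is admissible because $(A-SP)^\top P+P(A-SP)=-Q-PSP$ is negative definite.
\end{proof}

Two tools produce solutions of \eqref{scalar}. The first is \emph{convex selection}. An open subset of $\Rs\times\R^n$ with nonempty convex fibres has a continuous section that agrees near the origin with any given local one, and the section is smooth if the local one is. Indeed, constant sections exist locally and can be combined by a partition of unity.

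The second is rescaling. The cones
\[
\mathcal C(x)=\{\eta\in\R^d:\ x\cdot\eta>0,\ \text{ and }\ B^\top\eta\ne0\ \text{ or }\ f\cdot\eta<0\}
\]
are the fibres of an open set. For $\eta\in\mathcal C(x)$, the concave function $t\mapsto H(x,t\eta)$ is positive at $0$ and tends to $-\infty$. It has one positive zero, which is simple, and we let $\pi(x,\eta)=t\eta$ for that zero. The map $\pi$ is smooth. Every $p$ with $H(x,p)=0$ and $x\cdot p>0$ lies in $\mathcal C(x)$ and is fixed by $\pi$. When $\eta$ is a gradient, this rescaling is Sontag's formula \cite{sontag} in the version of \cite{freeman}. Here $\eta$ need not be a gradient.

\subsection{Existence of Admissible Forms}

\begin{definition}
A \emph{feedback} is a continuous map $k:\R^d\to\R^m$ with $k(x)=Kx+o(|x|)$, where $A_0+B_0K$ is Hurwitz. We write $F_k=f+Bk$. The feedback is \emph{nowhere outward} if $F_k(x)\notin\{\mu x:\mu\ge0\}$ for all $x\neq0$.
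\end{definition}

By \eqref{H} and \eqref{scalar}, every SDRE feedback satisfies
\begin{equation}\label{key}
2p\cdot F_{u_S}=-\ell(x,u_S)<0,\qquad p\cdot x=V_S>0\qquad(x\neq0),
\end{equation}
so it is nowhere outward.

\begin{lemma}\label{lem:germ}
If $k^0$ is a nowhere outward feedback and $k^1$ is any feedback, then some nowhere outward feedback equals $k^1$ near the origin.
\end{lemma}

\begin{proof}
The stabilizing gains form a path-connected set, since they are the image under $(X,Y)\mapsto YX^{-1}$ of the convex set where $X\succ0$ and $A_0X+XA_0^\top+B_0Y+Y^\top B_0^\top\prec0$. Join the gains $K^0,K^1$ of the two feedbacks by a path $K^t$ in this set, and put
\[
k^t=K^tx+(1-t)(k^0-K^0x)+t(k^1-K^1x).
\]
By compactness, the distance from $(A_0+B_0K^t)x$ to $\{\mu x:\mu\geq 0\}$ is at least $c|x|$ for some $c>0$. Hence no $k^t$ has an outward point in a small ball about the origin. Take $k^{\chi(x)}(x)$, where the cutoff $\chi$ is supported in this ball and equals $1$ near $0$.
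\end{proof}

\begin{proposition}\label{prop:well}
An admissible form exists if and only if a nowhere outward feedback exists. In that case there is a smooth admissible form.
\end{proposition}

\begin{proof}
Necessity follows from \eqref{key}. Conversely, let $k$ be nowhere outward. By Lemma \ref{lem:germ} we may assume that $k=K_0x$ near the origin. The convex set $\{\eta:x\cdot\eta>0,\ F_k\cdot\eta<0\}$ lies in $\mathcal C(x)$. It contains $x/|x|-F_k/|F_k|$, and it contains $\bar p(x)$ for small $x$. Select a smooth section $\eta$ equal to $\bar p$ near the origin, and apply Lemma \ref{lem:red} to $p=\pi(x,\eta)$.
\end{proof}

\begin{example}[A stabilizable system without admissible forms]\label{ex:none}
For $\zeta\in\R^2$, put
\[
\omega=\zeta_2+4\zeta_1-3\zeta_1^2,\qquad G(\zeta)=\bigl(\omega,\ -\zeta_1-(5-6\zeta_1)\omega\bigr).
\]
In the coordinates $(\zeta_1,\omega)$, the equation $\dot\zeta=G(\zeta)$ becomes $\dot\zeta_1=\omega$, $\dot\omega=-\zeta_1-\omega$. It therefore has a smooth proper strict Lyapunov function $W_G$. Since $G(0)=0$ and $G(1,0)=(1,0)$, we can write $G(s,0)-(s,0)=(s^2-s)a(s)$ with a polynomial map $a$. For $\varepsilon\geq0$ consider
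\begin{equation}\label{exsys}
\dot\zeta=G(\zeta)+\varepsilon|z|^2a(\zeta_1),\qquad \dot z=u,\qquad z\in\R^m .
\end{equation}
The feedback $-(1+\varepsilon\nabla W_G\cdot a)z$ is globally stabilizing, with Lyapunov function $W_G+|z|^2/2$. Moreover $\mathcal C(x)\neq\emptyset$ for all $x\ne0$, so a stabilizable matrix $A$ with $Ax=f(x)$ exists at each single state.

Nevertheless, no admissible form exists if $\varepsilon>0$. The set $\mathcal M=\{\zeta_2=0,\ \zeta_1^2-\zeta_1+\varepsilon|z|^2=0\}$ is an $m$-dimensional ellipsoid through the origin, and $\dot\zeta=\zeta$ on it. For a nowhere outward $k$, the map $k-z:\mathcal M\to\R^m$ could vanish only at the origin. Near the origin it equals $(K_z-I)z+o(|z|)$, where the block $K_z$ of the gain is Hurwitz because the linearization is block triangular. This zero has local degree $\pm1$, whereas a map from a sphere to $\R^m$ has total degree zero.
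\end{example}

\section{Globally Optimal Semilinear Forms}

The weights are fixed in this section. A \emph{target} is a continuous function $W$ that is positive on $\Rs$ and satisfies $W=x^\top P_0x+o(|x|^2)$. For constant weights, $V$ is a target whenever it is finite and continuous \cite{lukes}. The residual vanishes identically precisely when $V_S$ is a $C^1$ target that solves the HJB equation. We therefore study
\[
\Delta(W)=\inf_{A\text{ admissible}}\ \sup_{x\ne0}\ \max\Bigl\{\frac{V_S(x)}{W(x)},\frac{W(x)}{V_S(x)}\Bigr\}\in[1,\infty],
\]
and we ask when $V_S=W$ is possible.

\begin{remark}\label{rem:res}
Errors in $V_S$ force a large residual. Let the weights be constant and $V_S\in C^1$. If $E\ge-\varepsilon q$ with $\varepsilon\geq0$, then $V_S\le(1+\varepsilon)V$. This follows by integrating \eqref{H} along any trajectory of finite cost, on which $\liminf|y(t)|=0$. If instead $E\le\varepsilon q$ with $0\le\varepsilon<1$, the control $-\frac12R^{-1}B^\top\nabla V_S$ gives $\frac{d}{dt}V_S\le-(1-\varepsilon)\ell$. Then $(1-\varepsilon)V\le V_S$, provided that square integrable controls cannot cause blow-up.
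\end{remark}

\subsection{The Optimal Error}

For $x\ne0$ define
\[
h(x)=\sup\{x\cdot p:\ H(x,p)\ge0\}\in(0,\infty].
\]
This number depends only on the data at $x$. Let $\mathcal K$ be the set of nowhere outward feedbacks with gain $K_0$. For $k\in\mathcal K$, let $\Rad(k)$ be the set of $x\neq0$ at which $F_k(x)=-\lambda x$ for some $\lambda>0$, and on this set put $c_k(x)=\ell(x,k(x))/(2\lambda)$. By \eqref{H} and \eqref{scalar},
\begin{equation}\label{ceiling}
V_S(x)\le h(x),\qquad\text{and}\qquad h(x)\le\frac{\ell(x,u)}{2\lambda}\quad\text{whenever } f+Bu=-\lambda x,\ \lambda>0 .
\end{equation}
We use the conventions $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

\begin{theorem}\label{thm:error}
Let $W$ be a target.
\begin{enumerate}[(a)]
\item One has
\begin{equation}\label{formula}
\Delta(W)=\max\Bigl\{1,\ \sup_{\Rs}\frac Wh,\ \inf_{k\in\mathcal K}\ \sup_{\Rad(k)}\frac{c_k}{W}\Bigr\},
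\end{equation}
and the infimum defining $\Delta(W)$ is unchanged if only smooth forms are allowed.
\item Suppose that $A_c$ has no real eigenvalue and that $W<h$ on $\Rs$. Then $V_S=W$ for some admissible form if and only if $\Rad(k)=\emptyset$ for some $k\in\mathcal K$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any admissible form, $k=u_S$ belongs to $\mathcal K$. By \eqref{key} and \eqref{ceiling}, we have $V_S\le h$ everywhere and $V_S=c_k=h$ on $\Rad(k)$. This proves the inequality $\ge$ in \eqref{formula} and the necessity in (b).

For the opposite inequality, let $t$ exceed the right-hand side of \eqref{formula}. Choose $k\in\mathcal K$ with $c_k<tW$ on $\Rad(k)$. Inside the slab $W/t<x\cdot p<tW$, consider the open convex sets
\[
D^+(x)=\{p:H(x,p)>0\},\qquad D^-(x)=\{p:2p\cdot F_k+\ell(x,k)<0\}.
\]
The first is nonempty, because $h>W/t$ and because $H(x,p)\ge0$ implies $H(x,sp)\ge(1-s)q>0$ for $0<s<1$. The second is nonempty when $F_k$ is not parallel to $x$. Otherwise $x\in\Rad(k)$, and its defining inequality is $x\cdot p>c_k$, which can be met in the slab.

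Fix a small $s>0$. Near the origin we have $(1-s)\bar p\in D^+$. We also have $(1+s)\bar p\in D^-$ there, since
\[
2(1+s)\bar p\cdot F_k+\ell(x,k)=-s\,\ell(x,k)+o(|x|^2).
\]
Select smooth sections $p^\pm$ of $D^\pm$ with these values near the origin. By \eqref{H}, $H(x,p^+)>0>H(x,p^-)$. By concavity, $H(x,\cdot)$ has exactly one zero $p(x)$ on the segment between them, and this zero is simple. Thus $p$ is smooth, lies in the slab, and equals $\bar p$ near the origin. Lemma \ref{lem:red} gives a smooth form with $W/t<V_S<tW$.

For the sufficiency in (b), replace the slab by the hyperplane $x\cdot p=W$. Both sets remain nonempty. Convex selection applies after writing $p=Wx/|x|^2+\Pi\eta$, where $\Pi$ is the orthogonal projection onto the hyperplane perpendicular to $x$. Near the origin put
\[
p_s=\frac{W}{x^\top P_0x}P_0x+s\,\Pi A_cx .
\]
Since $A_c$ has no real eigenvalue, $|\Pi A_cx|\ge c|x|$ with $c>0$. Both $H(x,p_s)$ and $2p_s\cdot F_k+\ell(x,k)$ equal $2s|\Pi A_cx|^2+O(s^2|x|^2)+o(|x|^2)$. Hence, for each small $s>0$, we have $p_{\pm s}\in D^\pm$ near the origin. Use these local sections for one fixed $s$. For every $s'\in(0,s)$, the zero $p(x)$ lies between $p_{-s'}$ and $p_{s'}$ once $x$ is small. Therefore $p=P_0x+o(|x|)$, and Lemma \ref{lem:red} applies.
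\end{proof}

This proof is a global version of the sign-change argument of \cite{saluzzi}. The second term in \eqref{formula} is a pointwise obstruction. The third is the price of continuity.

\begin{example}[Allen-Cahn equation]
The discretized problem considered in \cite{saluzzi} has $f(y)=\sigma A^\Delta y+y-(y_i^3)_i$ and $B=I$, where $A^\Delta$ is the Neumann Laplacian. Up to a common factor, $Q=I$ and $R=\tilde\gamma I$. At a constant state $y=c\mathbf 1$ with $c^2\ge2$ we have $f=-(c^2-1)y$. By \eqref{ceiling} with $u=0$, every admissible form satisfies $V_S(c\mathbf 1)\le d$.

On the other hand, $y\cdot f\ge-(C+|y|^2)|y|^2$ for some $C>0$. Let $g(s)$ be the positive root of $g^2/\tilde\gamma+2(C+s)g=1$, and put $\underline V(y)=\int_0^{|y|^2}g$. Then $H(y,\frac12\nabla\underline V)\ge0$, so $V\ge\underline V$ as in Remark \ref{rem:res}. Since $g(s)\sim1/(2s)$, we get $V(c\mathbf1)\to\infty$.

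Thus $V/V_S$ is unbounded for every admissible form. The bound $y\cdot f\le C'|y|^2$ excludes blow-up, so Remark \ref{rem:res} gives $\sup E/q\ge1$ whenever $E$ is defined. The zeros of the residual computed at single states in \cite{saluzzi} cannot be extended to all states.
\end{example}

\subsection{Fully Actuated Systems}

Suppose now that $S(x)$ is invertible for all $x$. Then $\{p:H(x,p)\ge0\}$ is an ellipsoid, and
\[
h=x^\top S^{-1}f+\sqrt{(x^\top S^{-1}x)(q+f^\top S^{-1}f)} .
\]
Write $x=r\theta$ with $(r,\theta)\in X=[0,\infty)\times\mathbb S^{d-1}$. For a target $W$, the ratio $\gamma=h/W$ extends continuously to $X$. We call $C=\{\gamma=1\}\subset X$ the \emph{contact set}.

Assume that the real eigenvalues $\lambda_1<\dots<\lambda_n$ of $A_c$ are simple, where $n=0$ is allowed. Let $v_j$ be corresponding unit eigenvectors. We call $(0,\pm v_j)\in\partial X$ the \emph{marked points}, and we give both of them the charge $(-1)^{j-1}$.

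\begin{definition}
A set $Y\subset X$ is \emph{balanced} if the marked points can be divided into singletons and pairs of opposite charge in such a way that each pair is joined by a path in $Y$, and each singleton is the starting point of a path in $Y$ that tends to infinity. The paths may intersect.
\end{definition}

This notion is analogous to the connections between point defects in \cite{brezis}.

\begin{theorem}\label{thm:full}
Let $d\ge3$, let $S$ be invertible everywhere, let the real eigenvalues of $A_c$ be simple, and let $W$ be a target.
\begin{enumerate}[(a)]
\item If $W\le h$ and $C$ is balanced, then $V_S=W$ for some admissible form.
\item If $V_S=W$ for some admissible form, then $W\le h$ and every open neighborhood of $C$ is balanced. If moreover the data and $W$ are real analytic, then $C$ itself is balanced.
\item Let $t_*=\inf\{t>1:\{\gamma<t\}\text{ is balanced}\}$. Every admissible form has $\sup V_S/W\ge t_*$, and
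\[
\Delta(W)=\max\{\sup W/h,\ t_*\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal T$ be the oriented vector bundle over $X$ with fibre $\theta^\perp$. The map $p\mapsto\tau=\Pi(f-Sp)/r$ is an affine isomorphism from the hyperplane $x\cdot p=W$ onto $\theta^\perp$. Since $\partial_pH=2(f-Sp)$, completing the square on this hyperplane gives
\[
H(x,p)/r^2=\nu-\|\tau\|^2,\qquad \|\tau\|^2=\tau^\top(\Pi S|_{\theta^\perp})^{-1}\tau ,
\]
where $r^2\nu$ is the maximum of $H$ on the hyperplane. As $W>0$, the number $\nu$ has the sign of $\gamma-1$. In the variable $p/r$, all these objects extend continuously to $r=0$. There $P_0\theta$ is a zero of the limiting Hamiltonian, and it corresponds to $\tau_0(\theta)=\Pi A_c\theta$. By Lemma \ref{lem:red}, a form with $V_S=W$ exists if and only if $\mathcal T$ has a continuous section with
\begin{equation}\label{section}
\|\tau\|^2=\nu\ \text{ on }X,\qquad \tau=\tau_0\ \text{ on }\partial X .
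\end{equation}
On $\partial X$ we have $\nu=\|\tau_0\|^2$, so $C\cap\partial X$ is the set $Z$ of marked points. At $\pm v_j$, the derivative of $\tau_0$ has eigenvalues $\lambda-\lambda_j$, where $\lambda$ runs over the other eigenvalues of $A_c$. These zeros are therefore nondegenerate, and their indices are their charges.

(b) Suppose that \eqref{section} holds. Then $\nu\ge0$, and $\tau$ vanishes exactly on $C$. Given an open set $O\supset C$, approximate $\tau$ by a smooth section that is transverse to zero, equals $\tau_0$ on $\partial X$, and has no zeros outside $O$. Its zero set is a properly embedded oriented one-manifold with boundary $Z$. A component that meets $Z$ is either an arc whose ends have opposite indices or a half-line tending to infinity. Hence $O$ is balanced.

In the analytic case $\gamma$ is analytic up to $r=0$. Then $C$ is a closed semianalytic set, so it is a subcomplex of a triangulation \cite{loj} and a retract of some neighborhood $O$. Shrink $O$ so that the retraction moves points by less than $1$. It then carries the paths in $O$ to paths of the same kind in $C$.

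(a) Let $Y=X\setminus C$. It suffices to extend $\tau_0$ from $\partial Y$ to a nowhere vanishing section over $Y$. Rescaling this section to norm $\sqrt\nu$ and extending it by zero then gives \eqref{section}.

The unit sphere bundle of $\mathcal T$ is oriented, with fibre $\mathbb S^{d-2}$. By obstruction theory \cite[Part III]{steenrod}, the extension exists if the relative Euler class in $H^{d-1}(Y,\partial Y;\mathbb Z)$ vanishes and $H^d(Y,\partial Y;\pi_{d-1}(\mathbb S^{d-2}))=0$. Poincar\'e-Lefschetz duality identifies $H^i(Y,\partial Y)$ with the Borel-Moore homology group $H^{BM}_{d-i}(Y)$, compatibly with restriction to open sets. The group in degree $d$ vanishes because $Y$ has no compact component.

The Euler class is the restriction of the corresponding class on $X\setminus Z$. That class is dual to the zero set of the transverse extension $(r,\theta)\mapsto\tau_0(\theta)$. Up to a common sign, this is the sum of the rays issuing from the marked points, weighted by their charges. The one-point compactification $X^+$ is a ball, so the boundary map
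\[
H_1^{BM}(X\setminus Z)=H_1(X^+,Z\cup\{\infty\})\longrightarrow H_0(Z\cup\{\infty\})
\]
is injective. The paths that balance $C$, suitably oriented, have the same boundary as the weighted rays. They therefore represent the same class. Since they lie in $C$, this class restricts to zero on $Y$.

(c) Suppose that a form has $\sup V_S/W<t$. Then $t>1$, and $\{\gamma<t\}$ is an open neighborhood of the contact set of the target $V_S$. By (b) it is balanced, so $t\ge t_*$. Together with $V_S\le h$, this proves the lower bounds.

Conversely, let $t>\max\{\sup W/h,t_*\}$. Choose balancing paths in the open set $\{\gamma<t\}$ that meet $\partial X$ only in $Z$. Their union $\Gamma$ is closed. By Tietze's theorem followed by truncation, there is a continuous $\gamma'$ with
\[
\gamma'=\gamma\text{ on }\partial X,\qquad\gamma'=1\text{ on }\Gamma,\qquad \max\{1,\gamma/t\}\le\gamma'\le t\gamma .
\]
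The target $W'=h/\gamma'$ satisfies the hypotheses of (a), and $W/t\le W'\le tW$.
\end{proof}

The form obtained in (a) is only asserted to be continuous. Its residual is still defined, and vanishes, when $W$ is a classical solution of the HJB equation.

\begin{example}[Parity of the dimension]
Let $d\geq3$, $B=Q=R=I$ and
\[
f(x)=a(|x|^2)x+\Omega x,
\]
where $a$ is smooth and nondecreasing, $a(0)=0$, and $\Omega$ is skew-symmetric of maximal rank. Put $g=a+\sqrt{1+a^2}$. The function $\int_0^{|x|^2}g$ is a smooth proper solution of the HJB equation, so it equals $V$. We have $A_c=\Omega-I$ and
\[
V\le r^2g(r^2)\le r^2\Bigl(a(r^2)+\sqrt{1+a(r^2)^2+|\Omega\theta|^2}\Bigr)=h .
\]
Thus there is no pointwise obstruction.

If $d$ is even, there are no marked points, and some admissible form has $E\equiv0$.

If $d$ is odd, there are two marked points, of equal charge, and both must be joined to infinity. On each sphere $\gamma$ is smallest on the axis $\ker\Omega$. Hence
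\[
\Delta(V)=t_*=\sup_{s>0}\frac{s\,g(s)}{\int_0^sg}.
\]
For $a(s)=s^j$ we have $sg'/g=ja/\sqrt{1+a^2}\le j$, with limit $j$ at infinity, so $\Delta(V)=j+1$. By Remark \ref{rem:res}, every form with $V_S\in C^1$ then has $\sup|E|/q\ge j$. If $a=0$ on $[0,1]$ and $a(s)=e^s$ for large $s$, the LQR is exact in the unit ball, and yet $\Delta(V)=\infty$.
\end{example}

\subsection{Recovery of the Optimal Feedback}

From now on, $B(x)$ has rank $m$ for every $x$. The set of \emph{steady states}
\[
\Ss=\{x:f(x)\in\ran B(x)\}
\]
is then closed. On it, $f=-Bu_e$ for a continuous function $u_e$. A steady state $z$ is \emph{regular} if the map $(x,u)\mapsto f(x)+B(x)u$ has surjective derivative at $(z,u_e(z))$. Put
\[
\Sigma=\{x\ne0:\rank[x,\ f(x),\ B(x)]\le m+1\}.
\]
Let $x_\perp$ be the component of $x$ orthogonal to $f(x)$ and $\ran B(x)$. A nonzero state belongs to $\Sigma$ exactly when $x\in\Ss$ or $x_\perp=0$.

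\begin{theorem}\label{thm:feedback}
Let $W$ be a smooth target that solves the HJB equation, and let $u^*=-\frac12R^{-1}B^\top\nabla W$. If $x\cdot\nabla W>0$ on $\Sigma$, then $u_S=u^*$ for some smooth admissible form. Conversely, if all nonzero steady states are regular and $u_S=u^*$ for some admissible form, then $x\cdot\nabla W>0$ on $\Sigma$.
\end{theorem}

\begin{proof}
Put $\xi=\frac12\nabla W$. Under the first hypothesis, $\{x\neq0:x\cdot\xi\le0\}$ is closed in $\R^d$ and disjoint from the closed set $\Sigma\cup\{0\}$. Outside the latter set, $x_\perp$ is smooth and nonzero. Choose a smooth $c\geq0$, supported outside $\Sigma\cup\{0\}$, so large that $p=\xi+c\,x_\perp$ satisfies $x\cdot p>0$. Then $B^\top p=B^\top\xi$ and $H(x,p)=H(x,\xi)=0$. Apply Lemma \ref{lem:red} with $\hat P=\frac12\int_0^1\nabla^2W(tx)\,dt$.

Conversely, suppose that $u_S=u^*$ and let $\eta=Px-\xi$. Then $B^\top\eta=0$, and the equality $H(x,Px)=H(x,\xi)$ gives $f\cdot\eta=0$. So $x\cdot\eta=0$ wherever $x_\perp=0$. At a regular steady state $z$, expand the identity $\eta(x)\cdot(f(x)+B(x)u)=0$ to first order about $(z,u_e(z))$. Since $\eta$ is continuous, this gives $\eta(z)=0$. In both cases $x\cdot\xi=V_S>0$.
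\end{proof}

The hypothesis of \cite{huang} requires $x\cdot\nabla W>0$ at every nonzero state. Only the states in $\Sigma$ matter.

\section{Globally Stabilizing Semilinear Forms}

We call a smooth, proper, positive definite function a \emph{candidate}. Let $k$ be a smooth globally stabilizing feedback, meaning that the origin is globally asymptotically stable for $F_k$. Along the flow of $F_k$, define
\begin{equation}\label{converse}
W_k(x)=\int_0^\infty\bigl(|y(t)|^2+|F_k(y(t))|^2\bigr)\,dt .
\end{equation}
This function is smooth, because the flow and all its derivatives in $x$ decay exponentially, locally uniformly in $x$. The integrand is at least $-\frac{d}{dt}|y|^2$, so $W_k\ge|x|^2$. Thus $W_k$ is a candidate, and $\nabla W_k\cdot F_k\le-|x|^2$.

\subsection{Gluing away from the Steady States}

The solutions of \eqref{scalar} that decrease a given candidate need not form a convex set, so convex selection no longer applies. We use instead the following observation. Through a point outside $\Ss$ there pass small hypersurfaces that all bounded controls cross in the same direction. Local choices can be joined in thin layers along such hypersurfaces, and a small change in the candidate compensates for these layers. The argument is related to convex integration \cite{gromov} and to patchy feedbacks \cite{ancona}.

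Fix a continuous function $L(x,u)$ and write
\[
\Phi_W(x,u)=\nabla W(x)\cdot(f(x)+B(x)u)+L(x,u).
\]

\begin{lemma}\label{lem:glue}
Let $\mathcal O\subset\Rs\times\R^n$ be open, with fibres $\mathcal O_x$ and a smooth section $\sigma^0$. Let $\kappa:\mathcal O\to\R^m$ be continuous, and let $W$ be a candidate. Suppose that:
\begin{enumerate}[(i)]
\item $\Phi_W(x,\kappa(x,\sigma^0(x)))<0$ for all small $x\neq0$ and all $x\in\Ss\setminus\{0\}$;
\item for each $x\notin\Ss$, the component of $\mathcal O_x$ containing $\sigma^0(x)$ contains a point $\sigma$ with $\Phi_W(x,\kappa(x,\sigma))<0$.
\end{enumerate}
Then for every $\varepsilon\in(0,1)$ there are a smooth section $\sigma$ and a candidate $\widetilde W$, equal to $\sigma^0$ and $W$ near the origin, such that
\[
|\widetilde W-W|\le\varepsilon W,\qquad\Phi_{\widetilde W}(x,\kappa(x,\sigma(x)))<0\quad\text{for all }x\ne0 .
\]
\end{lemma}

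\begin{proof}
Put $u^0(x)=\kappa(x,\sigma^0(x))$. By (i), the set $D=\{x\ne0:\Phi_W(x,u^0(x))\ge0\}$ is closed in $\R^d$ and disjoint from $\Ss$.

\emph{Step 1: local deformations.} For $z\in D$, choose a smooth path $\eta:[0,1]\to\mathcal O_z$ from $\sigma^0(z)$ to a point as in (ii). For $x$ in a small closed ball about $z$, the point $\sigma^0(x)+\eta(t)-\eta(0)$ lies in $\mathcal O_x$ for all $t$, and its control makes $\Phi_W$ negative at $t=1$. We take the radius to be at most $\min\{1,|z|/2\}$. Cover $D$ by the interiors of a locally finite family of these balls. There is then a continuous function $M$ on $\Rs$ that bounds $|u^0(x)|$ and all controls occurring at $x$ in these deformations. We call $f(x)+B(x)u$ an \emph{allowed velocity} if $|u|\le M(x)$.

\emph{Step 2: lenses.} For $z\in D$ we have $z\notin\Ss$, so there is a vector $e$ with $B(z)^\top e=0$ and $e\cdot f(z)=2$. For $\delta>0$, put
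\[
\tau_\pm(x)=e\cdot(x-z)\pm(|x-z|^2-\delta^2),\qquad
\Lambda=\{x:|e\cdot(x-z)|+|x-z|^2<\delta^2\}.
\]
The lens $\Lambda$ is a neighborhood of $z$, and $\tau_+$ or $\tau_-$ vanishes at each point of $\partial\Lambda$. Its closure lies in the open ball $O$ of radius $2\delta$ about $z$. For small $\delta$, the ball $O$ lies in one of the balls of Step 1, and
\begin{equation}\label{transverse}
\nabla\tau_\pm(x)\cdot v\ge1\quad\text{for all $x\in O$ and all allowed velocities $v$ at $x$.}
\end{equation}
Choose lenses $\Lambda_j\subset O_j$, $j\ge1$, that cover $D$, with the family $(O_j)$ locally finite. On $\overline{O_j}$ we have a deformation $\sigma_j(x,t)$ from Step 1. Put $u_j(x)=\kappa(x,\sigma_j(x,1))$.

\emph{Step 3: the new candidate.} By compactness and local finiteness, there are numbers $\mu_j\in(0,1]$ such that $\mu_j\le\varepsilon W$ on $\overline{O_j}$ and
\begin{equation}\label{margin}
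\Phi_W(x,u^0(x))\le-\mu_j\ \text{ on }\overline{O_j}\setminus\bigcup_l\Lambda_l,\qquad
\Phi_W(x,u_l(x))\le-\mu_j\ \text{ on }\overline{O_j}\cap\overline{\Lambda_l}\ \text{ for all }l .
\end{equation}
Let $b_j\ge0$ be an upper bound for $\Phi_W(x,u)$ over $x\in\overline{O_j}$ and $|u|\le M(x)$. Choose $\chi_j\in C_c^\infty(O_j;[0,1])$ equal to $1$ near $\overline{\Lambda_j}$. Using the functions $\tau_\pm$ of the $j$th lens, set
\[
\psi_j=-(b_j+2)\,\rho_j\,\chi_j\,\bigl(\tanh(\tau_+/\rho_j)+\tanh(\tau_-/\rho_j)\bigr).
\]
Differentiate $\psi_j$ along an allowed velocity $v$. The terms containing $\nabla\tau_\pm$ are nonpositive by \eqref{transverse}, and the term containing $\nabla\chi_j$ is $O(\rho_j)$. For small $\rho_j>0$ we therefore have
\[
|\psi_j|\le2^{-j-1}\mu_j,\qquad \nabla\psi_j\cdot v\le2^{-j-1}\mu_j,\qquad \nabla\psi_j\cdot v\le-(b_j+2)\ \text{ on }\partial\Lambda_j .
\]
Let $\widetilde W=W+\sum_j\psi_j$. The sum is locally finite, it vanishes near the origin, and $|\widetilde W-W|\le\varepsilon W$. On $\partial\Lambda_j$ we get $\Phi_{\widetilde W}(x,u)\le b_j-(b_j+2)+\frac12<0$ whenever $|u|\le M(x)$. Hence the open set
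\[
\mathcal N=\{x\neq0:\Phi_{\widetilde W}(x,u)<0\text{ for all }|u|\le M(x)\}
\]
contains the boundaries of all lenses.

\emph{Step 4: the new section.} The open sets $\Lambda_j'=\Lambda_j\setminus\bigcup_{l<j}\overline{\Lambda_l}$ are disjoint, and their boundaries lie in $\mathcal N$. Thus $\Lambda'_j\setminus\mathcal N$ is compact. Choose $t_j\in C_c^\infty(\Lambda_j';[0,1])$ equal to $1$ on this set. Define $\sigma(x)=\sigma_j(x,t_j(x))$ on $\Lambda_j'$, and $\sigma=\sigma^0$ elsewhere. This is a smooth section, and its control $u(x)$ satisfies $|u(x)|\le M(x)$. The required inequality therefore holds on $\mathcal N$.

Let $x\notin\mathcal N$ be nonzero. Either $x$ lies in no lens, in which case $x\notin D$ and $u=u^0$, or $x\in\Lambda'_l\setminus\mathcal N$ for some $l$, in which case $u=u_l$. In both cases $\Phi_W(x,u)<0$, and \eqref{margin} gives $\mu_j\le-\Phi_W(x,u)$ whenever $x\in O_j$. Consequently
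\[
\Phi_{\widetilde W}(x,u)\le\Phi_W(x,u)+\sum_{j:\,x\in O_j}2^{-j-1}\mu_j\le\tfrac12\Phi_W(x,u)<0 .\qedhere
\]
\end{proof}

\subsection{Prescribed Weights}

For $x\notin\Ss$ define a set of controls $U(x)$ as follows. If $x_\perp\ne0$, let $U(x)=\R^m$. Otherwise $x=\alpha f+B\beta$ for unique $\alpha\in\R$ and $\beta\in\R^m$, and we let
\[
U(x)=\{u:\ \alpha(u^\top Ru-q)>2\beta^\top Ru\}.
\]
This is the exterior of an ellipsoid, a half-space, or the interior of an ellipsoid. In particular, $U(x)$ is connected when $m\ge2$.

\begin{theorem}\label{thm:fixed}
Let $B$ have rank $m$ everywhere, fix the weights, and take $L=0$. Some smooth admissible form has a globally stabilizing SDRE feedback if and only if there are a candidate $W$ and a smooth admissible form, with SDRE feedback $u^0$, such that:
\begin{enumerate}[(i)]
\item $\Phi_W(x,u^0(x))<0$ for all small $x\ne0$ and all $x\in\Ss\setminus\{0\}$;
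\item for each $x\notin\Ss$, the component of $U(x)$ containing $u^0(x)$ contains a control $u$ with $\Phi_W(x,u)<0$.
\end{enumerate}
Moreover, for each initial state $x$, the infimum of the closed-loop cost over all smooth globally stabilizing forms equals the infimum of $W(x)$ over the pairs $(W,u^0)$ that satisfy (i) and (ii) with $L=\ell$.
\end{theorem}

\begin{proof}
Let $x\notin\Ss$. The conditions $H(x,p)=0$ and $u=-R^{-1}B^\top p$ are equivalent to
\[
B^\top p=-Ru,\qquad 2f\cdot p=u^\top Ru-q .
\]
Since $[f,B]$ has full column rank, this linear system is solvable for every $u$. If $x_\perp\ne0$, adding a multiple of $x_\perp$ makes $x\cdot p$ positive. If $x_\perp=0$, then $2x\cdot p=\alpha(u^\top Ru-q)-2\beta^\top Ru$. Thus $U(x)$ is exactly the set of controls produced by the set
\[
\{p:H(x,p)=0,\ x\cdot p>0\}\subset\mathcal C(x).
\]
The points of this set that produce a given control form a convex set. A path in $U(x)$ lifts to it by taking the least-norm solution plus a large constant multiple of $x_\perp$.

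Hence (i) and (ii) imply the hypotheses of Lemma \ref{lem:glue}, with $\mathcal O_x=\mathcal C(x)$, $\kappa=-R^{-1}B^\top\pi$ and $\sigma^0=P(x)x$. Apply Lemma \ref{lem:red} to $\pi(x,\sigma(x))$. This gives a smooth form whose closed loop has the strict Lyapunov function $\widetilde W$. When $L=\ell$, its cost is at most $\widetilde W\le(1+\varepsilon)W$.

Conversely, suppose that the feedback $k=u_S$ of a smooth form is globally stabilizing, and take $u^0=k$. For $L=0$ use $W=W_k$. For $L=\ell$ use $W=J_k+\varepsilon W_k$, where the closed-loop cost $J_k$ is smooth for the same reason as \eqref{converse}. Then let $\varepsilon\to0$.
\end{proof}

Away from the origin and the steady states, the criterion is purely pointwise. For $m\geq2$, condition (ii) with $L=0$ is the usual control Lyapunov inequality, except at the states $x=\alpha f+B\beta$ with $\alpha\le0$.

\subsection{Freely Chosen Weights}

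State-dependent weights are standard design parameters of the method \cite{cloutier,cimen}. When they may be chosen, the pointwise restriction disappears.

\begin{theorem}\label{thm:free}
Let $B$ have rank $m\ge2$ everywhere. The following statements are equivalent.
\begin{enumerate}[(a)]
\item There are smooth positive definite weights $Q(x),R(x)$ and a smooth admissible form whose SDRE feedback is globally stabilizing.
\item There are a smooth globally stabilizing feedback $k$ and a nowhere outward feedback $k'$ that coincide on $\Ss$ and near the origin.
\end{enumerate}
\end{theorem}

In (b), the feedback $k$ may have outward points, and $k'$ need not be globally stabilizing.

\begin{proof}
If (a) holds, take $k=k'=u_S$.

Assume (b), and let $W=W_k$ and $L=0$. We first choose the weights at the origin. Write $W=x^\top P_0x+O(|x|^3)$, and let $K$ be the gain of $k$. Then $P_0\succ0$ and $(A_0+B_0K)^\top P_0+P_0(A_0+B_0K)\preceq-I$. For $R_0=\delta I$ with $\delta>0$ small, completing the square gives
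\[
Q_0:=P_0B_0R_0^{-1}B_0^\top P_0-A_0^\top P_0-P_0A_0\succeq I-\delta K^\top K\succ0 .
\]
So $P_0$ is the LQR solution for the weights $Q_0,R_0$. Let $\bar p$ be the local field for these constant weights. Since $\bar p=P_0x+O(|x|^2)$, for small $x\neq0$ we have
\[
\bar p\cdot F_k<0,\qquad\nabla W\cdot(f-BR_0^{-1}B^\top\bar p)<0 .
\]

We apply Lemma \ref{lem:glue} to pairs consisting of a vector $p$ and a symmetric matrix $T$, with
\[
\mathcal O_x=\{(p,T):\ x\cdot p>0,\ T\succ0,\ 2f\cdot p<p^\top BTB^\top p\},\qquad\kappa=-TB^\top p .
\]

To construct $\sigma^0=(p^0,T^0)$, select a smooth $p^0$ with $x\cdot p^0>0$ and $F_{k'}\cdot p^0<0$, equal to $\bar p$ near the origin, as in Proposition \ref{prop:well}. Next consider the matrices $T$ such that $(p^0,T)\in\mathcal O_x$ and, if $x\in\Ss$, also $\nabla W\cdot(f-BTB^\top p^0)<0$. These conditions are convex in $T$. They are open in $(x,T)$, since $\Ss$ is closed. For $x\notin\Ss$, a large multiple of the identity satisfies them. For $x\in\Ss\setminus\{0\}$ we have $F_{k'}=F_k=Bw$ with $w\cdot B^\top p^0<0$. So there is $T_1\succ0$ with $T_1B^\top p^0=-w$. The matrix $sT_1$ produces the velocity $f+sF_k$, and it satisfies both conditions for large $s$. Convex selection gives a smooth $T^0$ equal to $R_0^{-1}$ near the origin. This establishes (i).

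For (ii), note that $\mathcal C(x)$ contains, as a dense subset, an open half-space minus the subspace $\ker B^\top$ of codimension $m\ge2$. Hence $\mathcal C(x)$ is connected. The open set $\mathcal O_x$ projects onto $\mathcal C(x)$ with convex fibres, so it is connected as well. If $B^\top\nabla W=0$, every control gives $\Phi_W=\nabla W\cdot F_k<0$. Otherwise, since $m\geq2$, we can choose $p$ with $x\cdot p>0$ such that $B^\top p$ and $B^\top\nabla W$ are independent. Choose $w$ having negative inner product with both, and $T_1\succ0$ with $T_1B^\top p=-w$. For large $s$, the pair $(p,sT_1)$ lies in $\mathcal O_x$ and its control $sw$ makes $\Phi_W$ negative.

Lemma \ref{lem:glue} now gives a smooth section $(p,T)$ with a globally stabilizing control. Set
\[
R=T^{-1},\qquad q=p^\top BTB^\top p-2f\cdot p>0,\qquad Q=\frac{q}{x^\top Q_0x}\,Q_0 .
\]
These weights are smooth and equal $Q_0,R_0$ near the origin. By construction $H(x,p)=0$, and Lemma \ref{lem:red} provides the form.
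\end{proof}

When the set of steady states is simple, the two feedbacks in (b) can always be matched. The two evident necessary conditions are then sufficient.

\begin{corollary}\label{cor}
Let $B$ have rank $m\ge2$ everywhere. Suppose that $\Ss$ is homeomorphic to $\R^m$, and that $x\notin\ran B(x)$ for all $x\in\Ss\setminus\{0\}$. Then statement (a) of Theorem \ref{thm:free} holds if and only if the system has both an admissible form and a smooth globally stabilizing feedback.
\end{corollary}

\begin{proof}
Necessity is clear. Let $k$ be smooth and globally stabilizing. By Proposition \ref{prop:well} and Lemma \ref{lem:germ}, there is a nowhere outward $k^0$ equal to $k$ near the origin. The maps $w_0=k^0-u_e$ and $w_1=k-u_e$ have no zeros on $\Ss\setminus\{0\}$.

Identify $(\Ss,0)$ with $(\R^m,0)$, and retract it radially onto a small closed ball on which $w_0=w_1$. Composing both maps with this deformation gives a homotopy $w_t$ from $w_0$ to $w_1$. It has no zeros on $\Ss\setminus\{0\}$ and is stationary near $0$. By Tietze's theorem, $w_t-w_0$ extends to a continuous map $e_t(x)$ on $[0,1]\times\R^d$ that vanishes for $t=0$ and for $x$ near the origin.

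At $x\in\Ss\setminus\{0\}$, the feedback $k^0+e_t$ has velocity $Bw_t\ne0$, which is not a multiple of $x$. So $\Ss$ has a neighborhood in which none of these feedbacks has an outward point. Let $\chi$ be a cutoff supported in this neighborhood and equal to $1$ on $\Ss$. Then $k'(x)=k^0(x)+e_{\chi(x)}(x)$ satisfies (b).
\end{proof}

The assumption on $\ran B$ holds for every second-order system $\dot s=v$, $\dot v=f_2(s,v)+B_2(s,v)u$, since $x\in\Ss$ forces $v=0$ and $x\in\ran B$ forces $s=0$.

\begin{example}[Stabilization without star-convexity]
Take \eqref{exsys} with $\varepsilon=0$ and $m\ge2$, and let $\zeta^*=(1,0)$. Let $W$ be a smooth proper strict Lyapunov function for any closed loop. At a minimizer of $W(\zeta^*,\cdot)$ we have $\nabla_zW=0$, and therefore
\[
x\cdot\nabla W=\nabla_\zeta W\cdot G(\zeta^*)<0 .
\]
So no such $W$ has star-convex sublevel sets, and the hypothesis of \cite{shamma} fails.

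Theorem \ref{thm:free} nevertheless applies. Here $\Ss=\{\zeta=0\}$, and $k=-z$ is globally stabilizing. Choose a ball about $0$ in which $G$ has no outward point, and a cutoff $\chi(\zeta)$ that vanishes near $0$ and equals $1$ outside this ball. With a fixed vector $e\neq0$, put
\[
k'=-(1-\chi)z+\chi\Bigl(\frac{\zeta\cdot G(\zeta)}{|\zeta|^2}\,z+e\Bigr).
\]
Suppose that $(G,k')=\mu(\zeta,z)$ with $\mu\ge0$. If $\zeta\ne0$, then $\chi=1$ and $k'=\mu z+e$, a contradiction. If $\zeta=0$, then $k'=-z$, so $z=0$. Thus $k'$ is nowhere outward, and suitable weights and a smooth form give a globally stabilizing SDRE feedback.

For $Q=I$ and $R=I$, the optimal feedback is $-z$. It is outward at $(\zeta^*,0)$, so no admissible form reproduces it.
\end{example}

\section{Conclusions}

The freedom in the semilinear form is limited by the states at which the velocity is radial. Outward radial velocities are forbidden. This decides whether the SDRE can be posed continuously on the whole space and, with at least two independent inputs and free weights, whether a stabilizing feedback can be replaced by an SDRE feedback. Inward radial velocities force $V_S=h$. Together with the bound $V_S\le h$, this determines the best possible approximation of the value function. In particular, minimizing the residual need not bring it near zero, even when the value function is smooth and can be matched at every single state.

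Several cases remain open. For underactuated systems we have computed the optimal error, but we have decided whether $V_S=W$ is attained only under the hypotheses of Theorem \ref{thm:error}(b). We do not know under which further assumptions Corollary \ref{cor} extends to a single input or to prescribed weights. Semidefinite state weights are not covered, and it remains to be seen whether the constructions can be made efficient in high dimension.

\end{document}
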